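# Noisy Monte Carlo without simulation: The normalising constant and the posterior of dense exponential random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference for exponential random graph models relies on simulating auxiliary graphs, because the normalising constant $Z(\theta)$ is unknown. We consider dense models on $n$ nodes with any finite list of subgraph counts. At almost every parameter of the replica symmetric phase, we prove that $\log Z(\theta)$ has an expansion to all orders in $1/n$, with computable coefficients. The parameters may have either sign and no mixing condition is needed. Truncating the expansion gives a noisy Metropolis-Hastings algorithm that simulates no graphs and whose bias is below any prescribed power of $1/n$. We then find the limit of the posterior. Three functions of $\theta$ can be estimated consistently, and parameters that agree in these three give contiguous laws. In particular, no model with four or more statistics admits a consistent estimator in this phase.

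**Keywords and Phrases:** noisy Markov chain Monte Carlo; intractable likelihoods; exponential random graphs; asymptotic expansions; contiguity.

## 1 Introduction

The exponential random graph model (ERGM) is a leading example of a likelihood that cannot be evaluated. The exchange algorithm (Murray *et al.* 2006; Caimo and Friel 2011) avoids its normalising constant $Z(\theta)$ by simulating a graph at each iteration. Alquier *et al.* (2016) showed that the acceptance ratio may instead be replaced by a random or deterministic approximation, and they applied this idea to ERGMs with two and four statistics. Their error bound grows exponentially with the number of dyads, and their reference posterior was itself obtained by simulation. This leaves two questions for large networks. Can $Z(\theta)$ be approximated well enough without simulation? And what is the posterior that these algorithms are trying to reach?

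Both questions require $\log Z(\theta)$ up to an error that tends to zero. Chatterjee and Diaconis (2013) determined it up to $o(n^2)$. Nonlinear large deviation theory reduces the error to a smaller positive power of $n$ (Chatterjee and Dembo 2016; Cook and Dembo 2020). Chatterjee and Diaconis also found that in a large region, the replica symmetric phase, the model resembles an Erdős–Rényi graph to first order. Many parameters therefore have the same limit, and first-order theory cannot say which of them can be told apart.

We answer both questions at almost every point of that phase.

1. *The normalising constant.* We expand $\log Z(\theta)$ with error $O(n^{-M})$, for every $M$. This includes negative parameters, and low temperatures at which Glauber dynamics mixes exponentially slowly (Bhamidi *et al.* 2011).
2. *What can be learned.* Two parameters can be distinguished with vanishing error if and only if they differ in one of three explicit numbers.
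3. *The posterior.* It contracts at rate $n^{-1}$ in one direction and at rate $n^{-1/2}$ in at most two more. In the remaining directions it has a non-degenerate limit, which we identify.

Section 2 states these results and compares them with earlier work. Section 3 applies them to the two network models of Alquier *et al.* (2016). The proofs are collected in Appendix A.

## 2 Noisy MCMC for dense random graphs

The graphs that we count are finite, simple and have no isolated vertices. For such a graph $F$, let $v_F$, $e_F$, $\ell_F$ and $\operatorname{aut}(F)$ be its numbers of vertices, edges, leaves and automorphisms. Let $\operatorname{inj}(F,H)$ be the number of injective homomorphisms from $F$ to $H$. We write $K_2$ for an edge, $\wedge$ for a two-star, $\triangle$ for a triangle and $\parallel$ for two disjoint edges.

Fix non-isomorphic graphs $H_1=K_2,H_2,\dots,H_d$. The likelihood of a graph $y$ on $n$ nodes is
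$$
f(y|\theta)=\frac{\exp(\theta^Ts(y))}{Z(\theta)},\qquad s_l(y)=n^{2-v_{H_l}}\,\#\{\text{copies of }H_l\text{ in }y\}. \tag{1}
$$
This is the usual dense scaling, in which every statistic has order $n^2$.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Put $t(F,W)=\int\prod_{ij\in F}W(z_i,z_j)\,dz$ and
$$
\Psi_\theta(W)=\sum_{l=1}^d\theta_l\frac{t(H_l,W)}{\operatorname{aut}(H_l)}+\frac12\int\mathcal H(W),\qquad \mathcal H(z)=-z\log z-(1-z)\log(1-z).
$$
Chatterjee and Diaconis (2013) proved that
$$
n^{-2}\log Z(\theta)\longrightarrow\sup_W\Psi_\theta(W). \tag{2}
$$
We call $\theta$ *replica symmetric* if a constant attains the supremum. They showed that this holds when $\theta_2,\dots,\theta_d$ are non-negative or sufficiently small, and for every $\theta$ when all the $H_l$ are stars. We call $\theta$ *regular* if

- **(H)** there are $p=p(\theta)\in(0,1)$ and $c>0$ such that $\Psi_\theta(W)\le\Psi_\theta(p)-c\|W-p\|_2^2$ for all graphons $W$.

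**Lemma 2.1.** *The regular parameters form an open set, on which $p(\theta)$ is real-analytic. Lebesgue-almost every replica symmetric parameter is regular. If $\theta_2,\dots,\theta_d\ge0$, then $\theta$ is regular whenever the restriction of $\Psi_\theta$ to constants has a unique maximiser, with negative second derivative.*

Our results are expressed through the signed counts $X_F$ and their coefficients $a_F$:
$$
X_F=\sum_{G\cong F}\ \prod_{e\in G}(y_e-p),\qquad a_F=\sum_{l=1}^d\theta_l\,\frac{\operatorname{inj}(F,H_l)}{\operatorname{aut}(H_l)}\,p^{\,e_{H_l}-e_F}. \tag{3}
$$
The first sum runs over the copies of $F$ in the complete graph on $n$ nodes. Unless stated otherwise, $p=p(\theta)$. We put $\tau=p(1-p)$ and $\alpha=\tau a_\wedge$. At a regular parameter, $\alpha<1$.

### 2.1 Noisy Metropolis-Hastings without auxiliary graphs

The following theorem underlies everything else in the paper.

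**Theorem 2.2.** *There are real-analytic functions $\psi_0,\psi_1,\dots$ on the regular set with the following property. For every compact set $\Theta$ of regular parameters and every integer $M\ge1$,*
$$
\sup_{\theta\in\Theta}\Big|\log Z(\theta)-\sum_{j=0}^{M+1}n^{2-j}\psi_j(\theta)\Big|=O(n^{-M}). \tag{4}
$$
*Here $\psi_0(\theta)=\Psi_\theta(p)$ and*
$$
\psi_1(\theta)=-\sum_{l=1}^d\binom{v_{H_l}}2\frac{\theta_l\,p^{e_{H_l}}}{\operatorname{aut}(H_l)}-\frac{\mathcal H(p)}2-\frac{\alpha+\log(1-\alpha)}2+\frac{\tau^3a_\triangle^2}{12}.
$$
*Each $\psi_j$ is obtained from $(\theta,p)$ by a finite recursion and one-dimensional integration of rational functions.*

Let $\log\hat Z_M(\theta)$ be the sum in (4). Substituting it into the acceptance ratio gives a deterministic noisy algorithm in the sense of Alquier *et al.* (2016). Below, $\pi$ is a prior supported in $\Theta$ and $h$ is any proposal.

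> **Algorithm 1: Noisy Metropolis-Hastings without simulation**
>
> At the current state $\theta$, draw $\theta'\sim h(\cdot|\theta)$ and reject it if $\theta'\notin\Theta$.
>
> Otherwise find $p(\theta')$ by scalar maximisation, and move to $\theta'$ with probability
> $$\min\Big(1,\ e^{(\theta'-\theta)^Ts(y)}\,\frac{\pi(\theta')\,h(\theta|\theta')\,\hat Z_M(\theta)}{\pi(\theta)\,h(\theta'|\theta)\,\hat Z_M(\theta')}\Big).$$

Let $\hat P$ be its kernel, and let $P$ be the ideal kernel that uses $Z$.

**Corollary 2.3.** *The kernel $\hat P$ is reversible with respect to a probability density $\hat\pi(\cdot|y)$. Uniformly in $y$, $\theta$, the prior and the proposal,*
$$
\hat\pi(\theta|y)=(1+O(n^{-M}))\,\pi(\theta|y),\qquad \|P-\hat P\|=O(n^{-M}),
$$
*where $\|\cdot\|$ is the total variation distance between kernels. The right spectral gaps of $P$ and $\hat P$ agree up to a factor $1+O(n^{-M})$.*

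**Remark 2.1.** Unlike Corollary 2.3 of Alquier *et al.* (2016), this bound does not require uniform ergodicity. Once $s(y)$ has been computed, the algorithm performs no operation on a graph.

### 2.2 What a single graph reveals

Two sequences of laws are *mutually contiguous* if the same sequences of events have probability tending to zero under each. No test can separate such laws with vanishing error. Let $\hat p$ be the observed edge density, and let $\hat X_F$ be $X_F$ with $\hat p$ in place of $p$.

**Theorem 2.4.** *Under a regular parameter $\theta$, we have $\hat p=p+O_P(n^{-1})$ and*
$$
\frac{2\hat X_\wedge}{n^2}=\frac{\tau^2a_\wedge}{1-\tau a_\wedge}+O_P(n^{-1/2}),\qquad \frac{6\hat X_\triangle}{n^2}=\tau^3a_\triangle+O_P(n^{-1/2}).
$$
*Two regular parameters with the same triple $(p,a_\wedge,a_\triangle)$ give mutually contiguous laws. If the triples differ, the total variation distance between the laws tends to one. Consequently, if $d\ge4$, no estimator of $\theta$ is consistent throughout any neighbourhood of a regular parameter.*

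### 2.3 The limit of the posterior

Suppose that $y\sim f(\cdot|\theta^*)$ with $\theta^*$ regular. Freeze $p$, $\tau$ and $\alpha$ at their values for $\theta^*$. Each $a_F(\cdot)$ in (3) is then a linear form on $\mathbb R^d$.

Let $\mathcal N$ be the common kernel of $a_{K_2}$, $a_\wedge$ and $a_\triangle$, and let $\mathcal M$ be a complement of $\mathcal N$ in $\ker a_{K_2}$. Thus $\dim\mathcal M\le2$ and $\dim\mathcal N\ge d-3$. We use the coordinates
$$
\theta=\theta^*+\frac{\xi}{n}(1,0,\dots,0)+\frac u{\sqrt n}+w,\qquad \xi\in\mathbb R,\ u\in\mathcal M,\ w\in\mathcal N. \tag{5}
$$
Let $\mathcal K$ be the set of $w\in\mathcal N$ for which $\theta^*+w$ is regular with the same $p$. It is an open convex neighbourhood of $0$ in $\mathcal N$.

Let $\mathcal C$ consist of the two connected graphs on three vertices and the six on four vertices. For $F\in\mathcal C$, put
$$
\gamma_F=\frac{\tau^{e_F}}{\operatorname{aut}(F)\,(1-\alpha)^{\ell_F}},\qquad h_F=\begin{cases}a_F(u),&v_F=3,\\ a_F(w),&v_F=4.\end{cases} \tag{6}
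$$
Finally, put $\omega(w)=2/\tau-4a_\wedge(\theta^*)-a_\parallel(\theta^*+w)$, which is positive on $\mathcal K$.

The prior may now charge all of $\mathbb R^d$. We assume that

- **(A)** $\pi$ is continuous, $\pi(\theta^*)>0$, and $\pi(\theta)\le Ce^{-c|\theta|^2}$ for some $c,C>0$.

**Theorem 2.5.** *There are a linear form $L$ on $\mathcal N$ and nine statistics $T$ and $(T_F)_{F\in\mathcal C}$, depending on $\theta^*$, with the following properties. The statistics converge jointly to independent centred normal variables with variances $1/\omega(0)$ and $\gamma_F$. Put*
$$
\mathcal L(\xi,u,w)=\sqrt{\frac{\omega(w)}{\omega(0)}}\exp\Big\{\frac{\omega(0)T^2}2-\frac{(\xi+L(w)-\omega(w)T)^2}{2\omega(w)}+\sum_{F\in\mathcal C}\Big(h_FT_F-\frac{\gamma_Fh_F^2}2\Big)\Big\}
$$
*for $w\in\mathcal K$, and $\mathcal L=0$ otherwise. Under* **(A)**, *the total variation distance between the posterior of $(\xi,u,w)$ and the law with density proportional to*
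$$
\pi(\theta^*+w)\,\mathcal L(\xi,u,w)
$$
*tends to zero in probability. In particular, the posterior is consistent at $\theta^*$ if and only if $\mathcal N=\{0\}$.*

Integrating out $\xi$ and $u$, the limiting density of $w$ is proportional to
$$
\mathbf 1_{\mathcal K}(w)\,\omega(w)\,\pi(\theta^*+w)\prod_{F\in\mathcal C,\ v_F=4}\exp\Big\{-\frac{\gamma_F}2\Big(a_F(w)-\frac{T_F}{\gamma_F}\Big)^2\Big\}. \tag{7}
$$
Along $\mathcal N$, then, an arbitrarily large network rules out the parameters beyond a phase boundary and supplies six Gaussian observations of fixed precision.

**Remark 2.2.** The proof shows that the marginal likelihood has exact order $n^{-1-\dim\mathcal M/2}f(y|\theta^*)$ in probability. Every model containing edges, two-stars and triangles has $\dim\mathcal M=2$. So when two such models both contain the true regular law and satisfy **(A)**, the logarithm of their Bayes factor is bounded in probability. Bayesian model choice cannot consistently discard the superfluous statistics.

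### 2.4 Connection with earlier work on fluctuations

The two-star model has an auxiliary Gaussian representation (Park and Newman 2004). Mukherjee and Xu (2023) used it to obtain limit theorems and consistent estimators for that model. Bresler and Nagaraj (2018) studied testing against the Erdős–Rényi law by means of two-stars.

For general statistics, the closest antecedent of Theorem 2.4 is Ding and Fang (2024). They derived a second-order approximation involving two-stars and triangles from the Hoeffding decomposition, and justified it by Stein's method in the triangle-free case. Central limit theorems were proved by Fang, Liu, Shao and Zhao (2024), Fang, Liu, Su and Wang (2025), and Winstein (2025). Liu *et al.* (2026) treat subgraph counts and local likelihood ratios. To our knowledge, these works give neither the expansion (4), nor the contiguity classes, nor the posterior limit.

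Several of our tools are borrowed. Signed counts are the orthogonal decomposition of Janson (1994). The covering argument in Lemma A.1 follows Cook and Dembo (2020), and a cavity argument for ERGMs appears in Bresler *et al.* (2024). Upgrading a rough estimate to a full expansion through exact moment identities is the strategy used for matrix models, for example by Borot and Guionnet (2013).

## 3 Examples

Alquier *et al.* (2016) use unscaled counts, so our $\theta_l$ is $n^{v_{H_l}-2}$ times theirs.

### 3.1 The Florentine business model

The statistics are edges and two-stars. Every parameter is replica symmetric, so almost every parameter is regular. Here
$$
a_{K_2}=\theta_1+2p\theta_2,\qquad a_\wedge=\theta_2,\qquad \mathcal N=\{0\}.
$$
The posterior is consistent and asymptotically Gaussian. The limiting posterior variance is $2(1-\tau\theta_2^*)^2/\tau^2$ for $\sqrt n\,\theta_2$, and $2/\tau-4\theta_2^*$ for $n(\theta_1+2p\theta_2)$. The two scales differ by a factor $\sqrt n$, which explains why the proposal covariance needs careful tuning.

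### 3.2 The molecule model

The statistics are edges, two-stars, three-stars and triangles, in this order. Now
$$
a_{K_2}=\theta_1+2p\theta_2+p^2(\theta_3+\theta_4),\qquad a_\wedge=\theta_2+p(\theta_3+\theta_4),\qquad a_\triangle=\theta_4.
$$
Hence $\mathcal N$ is spanned by $w_0=(p^2,-p,1,0)$, and the three-star parameter cannot be estimated consistently.

By (7), the limiting posterior of $z=\theta_3-\theta_3^*$ is $\pi(\theta^*+zw_0)$, restricted to an interval and multiplied by a Gaussian factor of variance $6(1-\alpha)^3/\tau^3$. At $\theta^*=0$ this factor has standard deviation $\sqrt{384}\approx19.6$. Testing **(H)** with $W=0$ and $W=1$ shows that the interval lies within $|z|<24\log2\approx16.6$. The prior therefore retains a strong influence however many nodes are observed.

## 4 Conclusion

At almost every point of the replica symmetric phase, the normalising constant of a dense ERGM can be computed to any polynomial accuracy. A noisy Metropolis-Hastings algorithm can then dispense with auxiliary simulation. The remaining obstacle is statistical, since a single graph determines at most three parameters.

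The results are asymptotic, and we have not assessed their accuracy on small networks. They do not cover sparse graphs, phase boundaries, or data from a phase with a non-constant optimal graphon. In the last case, block structure may make further parameters estimable. Extending (4) to such phases is the natural next question.

## A Proofs

Let $\bar v=\max(4,v_{H_1},\dots,v_{H_d})$ and $\bar e=\binom{\bar v}2$. Let $\mathcal F$ be the set of graphs, up to isomorphism, with at least two edges and at most $\bar v$ vertices. We identify a graph with its edge set, and write $x_e=y_e-p$ and $x_G=\prod_{e\in G}x_e$.

For any $p\in(0,1)$, substituting $y_e=p+x_e$ in (1) gives
$$
\theta^Ts(y)=\sum_{F\in\{\emptyset,K_2\}\cup\mathcal F}a_{F,n}\,n^{2-v_F}X_F. \tag{8}
$$
Here $a_{F,n}$ is the sum in (3) with its $l$th term multiplied by $\prod_{i=v_F}^{v_{H_l}-1}(1-i/n)$.

Let $\mathbb P_0$ be the Erdős–Rényi law with edge probability $p$. For $a\in\mathbb R^{\mathcal F}$ and $b\in\mathbb R$, define
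$$
U=\frac bnX_{K_2}+\sum_{F\in\mathcal F}a_Fn^{2-v_F}X_F,\qquad \Lambda_n(p,a,b)=\log\mathbb E_0e^U,\qquad d\mathbb P_{a,b}=e^{U-\Lambda_n}d\mathbb P_0.
$$
Take $a_n=(a_{F,n})_{F\in\mathcal F}$ and $b_n=n(a_{K_2,n}-\operatorname{logit}p)$. Then $f(\cdot|\theta)=\mathbb P_{a_n,b_n}$ and
$$
\log Z(\theta)=n^2a_{\emptyset,n}+\binom n2\mathcal H(p)+\Lambda_n(p,a_n,b_n). \tag{9}
$$
For general $a$ we write $\alpha=\tau a_\wedge$, $\beta=\tau a_\parallel/2$ and $\lambda=2\alpha+\beta$.

*Proof of Lemma 2.1.* Let $I_p(z)$ be the relative entropy of Bernoulli$(z)$ with respect to Bernoulli$(p)$. Put
$$
Q_a(R)=\sum_{F\in\mathcal F}a_F\frac{t(F,R)}{\operatorname{aut}(F)},\qquad \mathcal I_p(W)=\frac12\int I_p(W),\qquad \rho(p,a)=\sup_{W\ne p}\frac{Q_a(W-p)}{\mathcal I_p(W)}.
$$
Expanding around the constant $p$ gives
$$
\Psi_\theta(W)-\Psi_\theta(p)=\tfrac12(a_{K_2}-\operatorname{logit}p)\int(W-p)+Q_a(W-p)-\mathcal I_p(W).
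$$
The ratio $I_p(z)/(z-p)^2$ extends to a positive continuous function on $(0,1)\times[0,1]$. Hence $p$ maximises $\Psi_\theta$ exactly when $a_{K_2}=\operatorname{logit}p$ and $\rho\le1$. Condition **(H)** holds exactly when, in addition, $\rho<1$.

For $F\in\mathcal F$ and $|R|\le1$, Cauchy–Schwarz gives $|t(F,R)|\le\|R\|_2^2$. So $\rho$ is finite, and is convex, positively homogeneous and Lipschitz in $a$.

It is also continuous in $p$. Given a graphon $W'$, set $W=p+\eta(W'-p')$ with $\eta=\min\{p/p',(1-p)/(1-p')\}$. Then $W$ is a graphon, and the ratios at $(p,W)$ and $(p',W')$ differ by $o(1)$ as $p'\to p$, uniformly in $W'$. The same holds with the roles exchanged. Therefore
$$
\mathcal O=\{(p,a):\rho(p,a)<1\}
$$
is open. Its sections at fixed $p$ are convex and contain $a=0$.

We record three inequalities. With $K_{1,k}$ denoting the $k$-star,
$$
\lambda\le\rho,\qquad \alpha\le\rho,\qquad g(z):=\sum_{k=2}^{\bar v-1}a_{K_{1,k}}\frac{z^k}{k!}\le\rho\,I_p(p+z)\quad(-p\le z\le1-p). \tag{10}
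$$
They follow by letting $\epsilon\to0$ in three choices of $W-p$, respectively:

- the constant $\epsilon$;
- $\epsilon(\varphi(z_1)+\varphi(z_2))$, with $\varphi$ bounded, non-zero and of mean zero;
- $z$ times the indicator that exactly one coordinate lies in $[0,\epsilon]$.

At a regular parameter, the second derivative of $\Psi_\theta$ along constants is $(\lambda-1)/(2\tau)<0$. The implicit function theorem gives an analytic stationary point for nearby parameters. These parameters are regular because $\mathcal O$ is open.

A constant maximiser lies in $(0,1)$, since $\mathcal H$ has infinite slope at the endpoints. Stationarity expresses $\theta_1$ as a smooth function of $(p,\theta_2,\dots,\theta_d)$. For fixed $p$, the vector $a$ is linear in $(\theta_2,\dots,\theta_d)$, so $\{\rho=1\}$ meets each ray at most once. This set is therefore null, and so is its smooth image in parameter space. This proves the second claim.

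If $\theta_2,\dots,\theta_d\ge0$, Hölder's inequality $t(H,W)\le\int W^{e_H}$ gives $\Psi_\theta(W)\le\int\Psi_\theta(W(z_1,z_2))\,dz$. The scalar quadratic bound then implies **(H)**. $\square$

From now on, $(p,a,b)$ ranges over a compact subset of $\mathcal O\times\mathbb R$, and all estimates are uniform there. Unmarked expectations refer to $\mathbb P_{a,b}$. An event is *negligible* if its probability is $O(n^{-J})$ for every $J$. Put $m(G)=\mathbb Ex_G$, which depends only on the isomorphism class of $G$. Let $D_e$ be the coefficient of $x_e$ in the multilinear polynomial $U$. Clearly $|D_e|\le C$.

**Lemma A.1.** *Outside a negligible event, $|D_e|\le Cn^{-1/25}$. For each fixed $G$, we have $m(G)=O(n^{-e_G/(25\bar e)})$.*

*Proof.* Fix $q>1$ with $q\rho\le1$ on the compact set. If $\mathbb E_0V=0$, the inequalities of Jensen and Hölder give
$$
\frac{\mathbb E_0[\mathbf 1_Ae^V]}{\mathbb E_0e^V}\le(\mathbb E_0e^{qV})^{1/q}\,\mathbb P_0(A)^{1-1/q}. \tag{11}
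$$

*Step 1: the whole graph.* Regard $x$ as a symmetric matrix with zero diagonal, and allow its entries to range over $[-p,1-p]$. Let $R_x$ be the associated step function, and put $I(x)=\sum_eI_p(p+x_e)$. Then $U(x)=n^2Q_a(R_x)+O(n)$ and $I(x)=n^2\mathcal I_p(p+R_x)$. Consequently
$$
qU(x)\le I(x)+Cn,\qquad |U(x)-U(x')|\le Cn\|x-x'\|_{\rm op}+Cn.
$$
For the second bound, replace one edge factor at a time and sum over its two endpoints first.

Take $r=\lceil\sqrt n\rceil$. Keeping the $r$ eigenvalues of largest modulus approximates $x$ within $n/\sqrt r$ in operator norm. Round these eigenvalues and their eigenvectors to precision $n^{-3}$. This covers the cube of possible $x$ by $\exp(Cnr\log n)$ compact convex sets $B$, each of operator-norm diameter at most $4n/\sqrt r$.

The Chernoff bound for a convex set is $\mathbb P_0(B)\le\exp(-\min_BI)$. Comparing $U$ on $B$ with its value at the minimiser of $I$, we obtain
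$$
\log\mathbb E_0e^{qU}\le Cnr\log n+Cn^2/\sqrt r\le Cn^{7/4}.
$$
Hoeffding's inequality and a net of the sphere give $\mathbb P_0(\|x\|_{\rm op}>z)\le2\cdot9^ne^{-z^2/4}$. By (11), the event $\|x\|_{\rm op}>n^{9/10}$ is negligible.

*Step 2: two vertices.* Let $e=\{1,2\}$. Condition on all variables except $x_{1j}$ and $x_{2j}$, $j\ge3$. By Step 1, we may assume that the submatrix on $\{3,\dots,n\}$ has norm at most $n^{9/10}$.

Let $V$ be the sum of the terms of $U$ that contain a free variable. It has conditional $\mathbb P_0$-mean zero. Copies containing both vertices contribute $O(1)$, as does the term in $b$. Copies containing exactly one of the two vertices and an edge that avoids it contribute $O(n^{9/10})$, by summing over that edge first. The remaining copies are stars centred at $1$ or $2$. Thus
$$
V=(n-2)\{g(\bar x_1)+g(\bar x_2)\}+O(n^{9/10}),\qquad \bar x_i=\frac1{n-2}\sum_{j\ge3}x_{ij}.
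$$
By (10) and the binomial Chernoff bound, $\mathbb E_0e^{q(n-2)g(\bar x_i)}\le n$. So conditionally $\mathbb E_0e^{qV}\le\exp(Cn^{9/10})$.

Under $\mathbb P_0$, each of the averages
$$
\bar x_1,\qquad \bar x_2,\qquad \frac1{n-2}\sum_{j\ge3}x_{1j}x_{2j}
$$
exceeds $n^{-1/25}$ in modulus with probability at most $2\exp(-cn^{23/25})$. Since $23/25>9/10$, (11) shows that these events are negligible.

In $D_e$, the copies with an edge disjoint from $e$ contribute $O(n^{-1/10})$. Every other type of copy contributes, up to $O(1/n)$, a multiple of a non-empty product of the three averages. This proves the first claim.

*Step 3: moments.* Condition on the variables outside $G$. Up to a constant, $U$ becomes $V=\sum_Sc_Sx_S$, summed over non-empty $S\subseteq G$ with $|S|\le\bar e$. If $|S|\ge2$, then $S$ has at least three vertices and $c_S=O(1/n)$. Also $c_{\{e\}}=D_e+O(1/n)$. Hence, outside a negligible set of conditionings, $\sup|V|=O(n^{-1/25})$.

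For $k<e_G/\bar e$, every monomial of $V^k$ misses an edge of $G$, so $\mathbb E_0[x_GV^k]=0$. Taylor expansion of the numerator of $\mathbb E_0[x_Ge^V]/\mathbb E_0e^V$ gives the second claim. $\square$

Let $\mathcal A$ be the ring of polynomials in $p$, $a$, $b$, $(1-\alpha)^{-1}$ and $(1-\lambda)^{-1}$. By (10), its elements are analytic on $\mathcal O\times\mathbb R$.

**Lemma A.2.** *For each non-empty $G$ there are computable $m_j(G)\in\mathcal A$ such that, for every $J$,*
$$
m(G)=\sum_{j=1}^{J-1}m_j(G)\,n^{-j}+O(n^{-J}).
$$
*This expansion may be differentiated in $(a,b)$ any number of times.*

*Proof.* Choose $e=\{i,j\}\in G$. The conditional mean of $x_e$ given the other edges is $\phi(D_e)$, where
$$
\phi(z)=\frac{pe^z}{1-p+pe^z}-p=\tau z+\phi_2z^2+\cdots.
$$
The Taylor coefficients $\phi_k$ are polynomials in $p$. By Lemma A.1,
$$
m(G)=\sum_{k=1}^{25J}\phi_k\,\mathbb E[x_{G-e}D_e^k]+O(n^{-J}).
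$$

Expand $D_e^k$ as a sum over tuples $(F_1,\dots,F_k)$ of copies containing $e$. Group the tuples into orbits under permutations of the vertices outside $G$. An orbit that uses $r$ such vertices has size a constant multiple of $(n-v_G)(n-v_G-1)\cdots(n-v_G-r+1)$, and $r\le\sum_l(v_{F_l}-2)$. Its total weight is therefore a polynomial in $1/n$. The relation $x_f^2=\tau+(1-2p)x_f$ reduces the corresponding expectation to a finite combination of moments $m(G')$.

A weight has a non-zero constant term only if no $F_l$ is a single edge and the vertices of the $F_l$ outside $e$ are all distinct and outside $G$. In that case $G'$ has $e_G-1+\sum_l(e_{F_l}-1)$ edges. This exceeds $e_G$ unless $k=1$ and $F_1$ is $\wedge$ or $\parallel$.

Let $G^i$ be obtained from $G$ by replacing $e$ with an edge from $i$ to a new vertex, and define $G^j$ likewise. Let $G^0$ be obtained by replacing $e$ with an isolated edge. We have shown that
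$$
m(G)=\alpha m(G^i)+\alpha m(G^j)+\beta m(G^0)+\mathcal R. \tag{12}
$$
Here $\mathcal R$ stands for any expression of the form
$$
\sum_{G':\,e_{G'}>e_G}c_{G'}\,m(G')+\frac1n\sum_{G'}c'_{G'}\,m(G')+O(n^{-J}), \tag{13}
$$
with finite sums, $c_{G'}\in\mathcal A$ and $c'_{G'}\in\mathcal A[1/n]$.

Apply (12) to $G^0$ and to $G^i$, in each case at the new edge. This gives
$$
(1-\lambda)\,m(G^0)=\mathcal R,\qquad (1-\alpha)\,m(G^i)=(\alpha+\beta)\,m(G^0)+\mathcal R,
$$
and similarly for $G^j$. Hence $m(G)$ itself has the form (13).

Substitute this identity repeatedly into the first sum of (13). After finitely many rounds, every graph in that sum has at least $25\bar eJ$ edges, so the sum is $O(n^{-J})$ by Lemma A.1. Thus every non-empty $G$ satisfies an identity
$$
m(G)=\frac1n\sum_{G'}c''_{G'}\,m(G')+O(n^{-J}),\qquad c''_{G'}\in\mathcal A[1/n].
$$
Iterating it $J$ times, with $m(\emptyset)=1$, gives the expansion.

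Each derivative of $m(G)$ in $(a,b)$ is a joint cumulant of variables bounded by $Cn^2$, so it grows at most polynomially in $n$. Apply the interpolation bound $|R'|\le2\|R\|_\infty/\delta+\delta\|R''\|_\infty$ to the remainder $R$, on a slightly larger compact set. Choose $\delta$ to be a large negative power of $n$, and then take $J$ large. This justifies one differentiation, and induction gives the rest. $\square$

Let $\kappa(G)$ be the joint cumulant of $(x_e)_{e\in G}$.

**Lemma A.3.** *If $e_G\ge2$, then $\kappa(G)=k_Gn^{2-v_G}+O(n^{1-v_G})$ with $k_G\in\mathcal A$. Moreover,*
$$
k_\wedge=\frac{\tau\alpha}{1-\alpha},\qquad k_\triangle=\tau^3a_\triangle,\qquad 2k_\wedge+\frac{k_\parallel}2=\frac{\tau\lambda}{1-\lambda}.
$$
*If $G$ is connected and $v_G=4$, then $k_G-\tau^{e_G}(1-\alpha)^{-\ell_G}a_G$ depends only on $(p,a_\wedge,a_\triangle)$.*

*Proof.* By Lemma A.2, $\kappa(G)$ has a differentiable expansion whose coefficients are rational in $(a,b)$. It therefore suffices to check the claims on Taylor coefficients at $(a,b)=0$.

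*Step 1: power counting.* The Taylor term of degree $k$ is a sum over tuples of copies $F_1,\dots,F_k$, which we call *pieces*. A tuple contributes $1/k!$ times the product of its coefficients in $U$, times the $\mathbb P_0$-cumulant of
$$
(x_e)_{e\in G},\ x_{F_1},\dots,x_{F_k}.
$$
This cumulant vanishes unless the family is connected through shared edges and every edge that occurs does so at least twice.

For a non-zero term, the pieces cover $G$ and can be ordered so that each after the first shares an edge with an earlier one. They then span at most $2+\sum_l(v_{F_l}-2)$ vertices, of which $v_G$ are fixed. The sum is therefore $O(n^{2-v_G})$, which proves the first claim.

Single-edge pieces carry an extra factor $1/n$. So the leading order comes from families without such pieces, in which each piece meets its predecessors in exactly the two endpoints of one shared edge. Call these families *trees*. Their pieces are distinct, so the orderings cancel the factor $1/k!$.

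*Step 2: the structure of a tree.* Join each piece to each of its edges. By induction on the number of pieces, this incidence graph is a tree, and the nodes containing any given vertex form a subtree. Its leaves are edges that occur in only one piece, so they belong to $G$.

Fix a piece $F$. Deleting it leaves one branch for each $f\in F$, and this branch contains an edge $g_f$ of $G$. A vertex occurring in the branches of both $f$ and $f'$ lies in $f\cap f'$. For each $f$, choose a bijection $g_f\to f$ that fixes $g_f\cap f$. These bijections are compatible, and they define a surjection $\chi$ from a set of vertices of $G$ onto the vertices of $F$. Hence $v_F\le v_G$.

Suppose that $v_F=v_G$. Then $\chi$ is a bijection defined on all vertices of $G$. If a vertex $i\in g_{f'}$ occurs in the branch of $f\ne f'$, then $\chi(i)=i\in f=\chi(g_f)$, so $i\in g_f$. Thus $g_f$ is the only edge of $G$ in its branch, and $F\cong G$. Each branch is then a chain of two-edge pieces leading from $f$ to $g_f$.

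An endpoint of $g_f$ with degree at least two in $G$ lies in $f$, and hence in every node of this chain. If both endpoints have this property, the chain is empty. If exactly one does, the chain consists of two-stars centred at that endpoint.

*Step 3: evaluation.* If every edge occurs exactly twice, connectedness shows that every non-empty proper subfamily has product of mean zero. The cumulant is then $\tau$ raised to the number of distinct edges.

If $G$ has two edges, a tree is a chain of $r\ge1$ two-edge pieces, with cumulant $\tau^{r+1}$. For $G=\wedge$, all pieces are two-stars with the same centre and there are $r-1$ free vertices. Hence $k_\wedge=\tau\sum_{r\ge1}\alpha^r$.

Now fix the first edge of a chain and sum over its last edge. At each step there are about $2n$ two-stars, each of weight $a_\wedge/n$, and about $n^2/2$ disjoint pairs, each of weight $a_\parallel/n^2$. Hence $2k_\wedge+k_\parallel/2=\tau\sum_{r\ge1}\lambda^r$.

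For $G=\triangle$, Step 2 leaves only the single piece $G$.

Finally, let $G$ be connected with four vertices. Trees made of three-vertex pieces involve only $(p,a_\wedge,a_\triangle)$. Any other tree consists of one copy of $G$ and a chain of $r\ge0$ two-stars for each leaf of $G$. Such a chain has $r$ free vertices and contributes $\alpha^r$. These trees sum to $\tau^{e_G}a_G(1-\alpha)^{-\ell_G}$. $\square$

We normalise the signed counts as
$$
S_{K_2}=\frac{X_{K_2}}n,\qquad S_F=\frac{X_F}{n^{3/2}}\quad(v_F=3),\qquad S_F=n^{2-v_F}X_F\quad(v_F\ge4).
$$
Write $m(F)$ as a sum, over partitions of its edges, of products of cumulants. A block with at most three vertices contributes $O(1/n)$, and a block with $v\ge4$ vertices contributes $O(n^{2-v})$. Therefore
$$
\mathbb ES_F=\frac{\sqrt n\,k_F}{\operatorname{aut}(F)}+O(n^{-1/2})\quad(v_F=3),\qquad \mathbb ES_F=O(1)\quad(v_F\ne3). \tag{14}
$$
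For $v_F\ge4$, the terms of order $n^{-2}$ in $m(F)$ come from one block on four vertices or from two blocks on at most three vertices each. Unless $F$ is $\parallel$, at most one of these two blocks is a single edge. By Lemma A.3,
$$
\mathbb ES_F=\gamma_Fa_F+r_F\,\mathbb ES_{K_2}+c_F+O(1/n)\qquad(v_F\ge4,\ F\ne{\parallel}). \tag{15}
$$
Here $\gamma_F$ is as in (6) for $v_F=4$, and $\gamma_F=0$ for $v_F\ge5$. The functions $\gamma_F$, $r_F$ and $c_F$ depend only on $(p,a_\wedge,a_\triangle)$. By Lemma A.2, both (14) and (15) may be differentiated in $(a,b)$.

*Proof of Theorem 2.2.* The segment from $0$ to $a$ stays in the section of $\mathcal O$ at $p$, and
$$
\Lambda_n(p,a,b)=\int_0^1\mathbb E_{za,zb}[U]\,dz.
$$
The integrand is a finite combination of the moments $m(F)$. Lemma A.2 thus gives an expansion $\Lambda_n\sim\sum_{j\ge1}n^{2-j}\Lambda^{(j)}$ to all orders. Each $\Lambda^{(j)}$ is an integral of a rational function with no pole on $[0,1]$, and is analytic on $\mathcal O\times\mathbb R$. By (14) and Lemma A.3,
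$$
\Lambda^{(1)}=\int_0^1\Big(\frac{z\alpha^2}{2(1-z\alpha)}+\frac{z\tau^3a_\triangle^2}6\Big)dz=-\frac{\alpha+\log(1-\alpha)}2+\frac{\tau^3a_\triangle^2}{12}.
$$

Now take $p=p(\theta)$ in (9). Since $a_{K_2}=\operatorname{logit}p$, both $a_n$ and $b_n$ are polynomials in $1/n$ with coefficients analytic in $\theta$. For $\theta\in\Theta$ and large $n$, the points $(p,a_n,b_n)$ lie in a compact subset of $\mathcal O\times\mathbb R$. Taylor expansion of each $\Lambda^{(j)}(p,a_n,b_n)$ in $1/n$ proves (4). The first two coefficients can be read off from (9). $\square$

*Proof of Corollary 2.3.* Algorithm 1 is an exact Metropolis-Hastings algorithm for $\hat\pi(\theta|y)\propto\pi(\theta)e^{\theta^Ts(y)}/\hat Z_M(\theta)$. By (4), $\hat Z_M/Z=1+O(n^{-M})$ uniformly on $\Theta$. The target densities and acceptance probabilities therefore agree up to factors of this form. So do the variances and Dirichlet forms of all test functions, and hence the spectral gaps. $\square$

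We now work under $f(\cdot|\theta^*)=\mathbb P_{a_n,b_n}$, where $(a_n,b_n)$ converges. Evaluate each $r_F$ at the limit. Put $r_F=0$ for $v_F=3$, and $r_\parallel=\lim\mathbb ES_{K_2}$. Define
$$
T=S_{K_2}-\mathbb ES_{K_2},\qquad T_F=S_F-\mathbb ES_F-r_FT\quad(F\in\mathcal F).
$$

**Lemma A.4.** *The variables $T$ and $(T_F)_{F\ne\parallel}$ converge jointly to independent centred normal variables with variances $1/\omega(0)$ and $\gamma_F$. In particular, $T_F\to0$ in probability when $v_F\ge5$. Moreover, $T_\parallel=\frac12(T^2-1/\omega(0))+o_P(1)$.*

*Proof.* Taking a covariance with $S_{K_2}$ amounts to applying $\partial_b$ to an expectation. For $S_F$, the corresponding operator is $n^{-1/2}\partial_{a_F}$ if $v_F=3$, and $\partial_{a_F}$ if $v_F\ge4$.

Differentiating (14) shows that every $S_F$ has bounded variance. It also shows that $S_\wedge$ and $S_\triangle$ have limiting variances $\gamma_\wedge$ and $\gamma_\triangle$, and that each is asymptotically uncorrelated with all the other $S_F$. Differentiating (15) gives, for $v_F,v_{F'}\ge4$ and $F\ne{\parallel}$,
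$$
\operatorname{Cov}(T_F,T)\to0,\qquad \operatorname{Cov}(T_F,S_{F'})\to\gamma_F\mathbf 1_{F=F'}.
$$
By Lemma A.3,
$$
\operatorname{Var}T\longrightarrow\frac12\Big(\tau+2k_\wedge+\frac{k_\parallel}2\Big)=\frac{\tau}{2(1-\lambda)}=\frac1{\omega(0)}.
$$

Now tilt the law by $\exp(z_0T+\sum_{F\ne\parallel}z_FT_F)$, with $z$ in a small fixed ball. The result is again of the form $\mathbb P_{a,b}$, with parameters in a compact subset of $\mathcal O\times\mathbb R$. The limits of $a_\wedge$, $a_\triangle$ and $a_\parallel$ are unchanged. Hence the same covariance limits hold, uniformly in $z$. The Hessian of the joint log moment generating function therefore converges near zero to a constant diagonal matrix. This proves joint normality.

The last claim follows on centring the identity
$$
X_{K_2}^2=\binom n2\tau+(1-2p)X_{K_2}+2X_\wedge+2X_\parallel
$$
and dividing by $2n^2$. $\square$

By the proof of Lemma 2.1, $\mathcal K=\{w\in\mathcal N:\rho(p,a(\theta^*+w))<1\}$. So $\mathcal K$ is open and convex, and $\rho>1$ outside its closure. By (10), $\omega>0$ on $\mathcal K$.

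**Lemma A.5.** *Fix $(\xi,u,w)$ with $w\notin\partial\mathcal K$, and define $\theta$ by (5). Then $f(y|\theta)/f(y|\theta^*)=\mathcal L(\xi,u,w)+o_P(1)$.*

*Proof.* Put $\delta=\theta-\theta^*$ and $\Delta=\delta^T(s-\mathbb Es)$. The likelihood ratio is $e^\Delta/\mathbb Ee^\Delta$.

Apply (8) to $\delta$. The coefficient of $S_{K_2}$ is $na_{K_2,n}(\delta)$, which converges to $\xi+L_0(w)$ for a linear form $L_0$. The coefficient of $S_F$ converges to $a_F(u)$ if $v_F=3$, and to $a_F(w)$ if $v_F\ge4$. With $L=L_0+\sum_{v_F\ge4}r_Fa_F$, Lemma A.4 gives
$$
\Delta=(\xi+L(w))\,T+\frac{a_\parallel(w)}2\Big(T^2-\frac1{\omega(0)}\Big)+\sum_{F\in\mathcal C}h_FT_F+o_P(1). \tag{16}
$$

Suppose that $w\in\mathcal K$, and choose $q>1$ with $qw\in\mathcal K$. For $0\le z\le q$ and large $n$, the laws at $\theta^*+z\delta$ have parameters in a compact subset of $\mathcal O\times\mathbb R$. All the $S_F$ have bounded variance there, so
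$$
\log\mathbb Ee^{q\Delta}=\int_0^q(q-z)\operatorname{Var}_{\theta^*+z\delta}(\Delta)\,dz=O(1).
$$
Thus $e^\Delta$ is uniformly integrable. By (16) and Gaussian integration,
$$
\mathbb Ee^\Delta\longrightarrow\sqrt{\frac{\omega(0)}{\omega(w)}}\exp\Big\{\frac{(\xi+L(w))^2}{2\omega(w)}+\sum_{F\in\mathcal C}\frac{\gamma_Fh_F^2}2\Big\},
$$
which gives the claim.

Suppose instead that $w\notin\overline{\mathcal K}$. The functions $n^{-2}\log Z$ are uniformly Lipschitz, and $n^{-2}\mathbb Es_l\to p^{e_{H_l}}/\operatorname{aut}(H_l)$. So (2) gives
$$
n^{-2}\log\mathbb Ee^\Delta\longrightarrow\sup_W\Psi_{\theta^*+w}(W)-\Psi_{\theta^*+w}(p)>0.
$$
Since $\Delta=O_P(1)$, the likelihood ratio tends to zero. $\square$

*Proof of Theorem 2.4.* By (14) and the variance bounds, $X_{K_2}=O_P(n)$, and
$$
X_F=\frac{n^2k_F}{\operatorname{aut}(F)}+O_P(n^{3/2})\qquad(v_F=3).
$$
Hence $\hat p-p=O_P(1/n)$. Expanding in $\hat p-p$ gives $\hat X_F-X_F=O_P(n)$ for $v_F=3$. Lemma A.3 now yields the stated estimates. Their limits determine $(p,a_\wedge,a_\triangle)$, so laws with different triples are asymptotically singular.

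If two regular parameters $\theta^*$ and $\theta$ have the same triple, then $w=\theta-\theta^*$ lies in $\mathcal K$. By Lemma A.5, their likelihood ratio converges in law to a strictly positive variable of mean one. Le Cam's first lemma gives mutual contiguity.

If $d\ge4$, then $\mathcal K$ contains arbitrarily small non-zero vectors. By contiguity, no estimator can be consistent at both $\theta^*$ and $\theta^*+w$ for such a vector $w$. $\square$

*Proof of Theorem 2.5.* The posterior depends on $y$ only through the finite vector $(T,(T_F)_{F\in\mathcal F})$. By Lemma A.4 and Skorokhod's representation, we may assume that this vector converges almost surely. Fix an outcome at which it does.

Let $\mathcal L_n(\xi,u,w)$ be the exact likelihood ratio, and let $\mathcal L_\infty$ be $\mathcal L$ evaluated at the limiting statistics. The proof of Lemma A.5 gives $\mathcal L_n\to\mathcal L_\infty$ whenever $w\notin\partial\mathcal K$, and hence almost everywhere. Also $\pi(\theta)\to\pi(\theta^*+w)$. It remains to find an integrable bound.

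Since $w$ is a fixed linear projection of $\theta-\theta^*$, assumption **(A)** gives $\pi(\theta)\le Ce^{-c|w|^2}$ after a change of constants. The functions $g_n=e^{-c|w|^2}\mathcal L_n$ are log-concave. Their limit $g_\infty$ is integrable, because $(a_\wedge,a_\triangle)$ is injective on $\mathcal M$ and $\omega$ is affine.

By concavity of $\log g_n$, the convergence is uniform on a small ball around the origin. On this ball, $g_n\ge\epsilon>0$ for large $n$. The convex sets $\{g_n\ge\epsilon/2\}$ are eventually uniformly bounded. Otherwise $g_\infty\ge\epsilon/2$ almost everywhere on a half-cylinder, which contradicts integrability. Concavity along rays from the origin now gives
$$
g_n(\xi,u,w)\le C'e^{-c'|(\xi,u,w)|}
$$
for all large $n$.

Dominated convergence shows that $\pi(\theta)\mathcal L_n\to\pi(\theta^*+w)\mathcal L_\infty$ in $L^1$, and the limit has positive integral. The function $\pi(\theta^*+w)\mathcal L$ depends continuously in $L^1$ on the nine statistics, so it has the same limit. Normalising proves the total variation statement.

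The limiting law of $w$ has a density on $\mathcal N$, which gives the criterion for consistency. Finally, the Jacobian of (5) is a constant multiple of $n^{-1-\dim\mathcal M/2}$, which proves Remark 2.2. $\square$
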